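# Large volume and dominant submatrix search at the asymptotic cost of pivoted QR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a better starting submatrix removes the logarithmic factors from the cost of locally maximum volume row selection. For a real $M\times N$ matrix of rank at least $r$, a deterministic algorithm finds $r$ rows with volume within $51^r$ of the maximum in $O(MNr)$ operations. Hence a strong rank-revealing QR decomposition with any fixed factor $c>1$ also costs $O(MNr)$. Arithmetic is exact, and an SVD of order $O(r)$ is counted as $O(r^3)$ operations. For $N=r$ no SVD is needed, and the ratio $(e+\varepsilon)^{r/2}$ is reached in $O(Mr^{\omega-1}/\varepsilon)$ operations, where $\omega$ is the exponent of the matrix multiplication used.

*Keywords:* Maximum volume; Projective volume; Rank-revealing QR

## 1. Introduction

For a matrix $B$ with singular values $\sigma_1\ge\sigma_2\ge\dots$, the volume $\mathcal V(B)$ is the product of all of them, and the $r$-projective volume is $\mathcal V_r(B)=\sigma_1\cdots\sigma_r$. We fix $r$ and denote by $V_{\max}(A)$ the largest volume of a submatrix formed by $r$ rows of $A\in\mathbb R^{M\times N}$, $N\ge r$.

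**Definition 1** ([1, 2]). A submatrix $\hat A$ formed by rows of $A$ is *$c$-dominant* if no replacement of one of its rows by another row of $A$ increases its volume more than $c$ times.

Such submatrices are found by repeated swaps. This is done by `maxvol` [2] for $r\times r$ submatrices and by `Dominant-C` [1] for $n\times r$ submatrices of an $M\times r$ matrix. For $r$ rows of a general matrix it is done by the strong rank-revealing QR algorithm of Gu and Eisenstat [3].

The bound on the number of swaps depends on the start. Osinsky [1] starts from `pre-maxvol`, that is, from pivoted QR, which repeatedly takes the row farthest from the span of the rows already taken. It costs $O(MNr)$ and loses at most a factor $r!$ in volume [4]. So for fixed $c>1$ at most $O(r\log r)$ swaps follow, each costing $O(MN)$. For $N=r$, Osinsky and Kozyrev [5] recently lowered the extra factor from $\log r$ to $\log\log r$.

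The loss of `pre-maxvol` can indeed be superexponential, as the following variant of an example from [6] shows. Stack the identity matrix on one half of a Hadamard matrix, and multiply the $j$-th column by $2^{-j}$. Then `pre-maxvol` takes the first $r$ rows. They are dominant, but the other $r$ rows have $(r/4)^{r/2}$ times their volume.

We therefore ask: **is there a start, asymptotically as cheap as `pre-maxvol`, that loses only $C^r$, so that $O(r)$ swaps suffice?** The answer is yes, both for $N=r$ (Theorem 1) and, in the cost model of Section 1.1, for arbitrary $N$ (Theorem 2).

A ratio $e^{r/2+o(r)}$ is attainable in polynomial time by Nikolov's algorithm [7], which solves a convex program. For $N=r$ this program is the minimum volume ellipsoid problem. For fixed accuracy, the standard deterministic methods for it take $O(Mr^2\log\log r)$ operations [8, 9] or $O(\log(M/r))$ computations of all leverage scores [10]. Randomized methods can be faster for very tall matrices [11], but we consider only deterministic ones. A bound on $\|A\hat A^+\|_F$ alone can also be obtained by derandomized volume sampling [12].

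Our main idea is that at least half of the rows are already well represented by an average over the whole matrix. The other rows are treated recursively, so the costs form a geometric series. Joining the two parts worsens the constants, and one more step of linear cost restores them.

Several ingredients are borrowed. Halving the input is familiar from prune-and-search [13] and from leverage score sampling [14]. The pass that adds badly represented rows is a weighted version of the online rule in [15]. Determinant comparisons of pivots with Kolmogorov widths appear in [16].

The rest of this section contains the notation and the volume estimates. Section 2 presents the algorithms, and the Appendix gives their block implementation.

### 1.1. Notations

The rows of $A$ and $B$ are $a_i$ and $b_i$, and $A_{\mathcal I}$ consists of the rows with indices in $\mathcal I$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The Kolmogorov width of order $r-1$ of the rows is
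$$
\delta(A)=\min_{\dim L\le r-1}\ \max_i\ \operatorname{dist}(a_i,L).
$$
It is positive if $\operatorname{rank}A\ge r$.

We count exact arithmetic operations, square roots and comparisons. Matrices of order $d$ are multiplied in $O(d^\omega)$ operations, $2\le\omega\le3$. The ordinary value $\omega=3$ suffices for every result that does not mention $\omega$. In Theorem 2 and in part 1 of Theorem 3, an SVD of order $O(r)$ is counted as $O(r^3)$ operations.

For $B\in\mathbb R^{M\times d}$ and weights $w_i\ge0$, put
$$
|w|=\sum_i w_i,\qquad G(w)=\sum_i w_i\,b_i^Tb_i .
$$

**Definition 2.** The weights $w$ form a *cover* of $B$ if $b_i^Tb_i\preceq G(w)$ for every $i$.

This condition reads $(b_ix)^2\le\sum_jw_j(b_jx)^2$ for all $x$, so it depends only on the column space of $B$. If $B$ has rank $d$, it means that $G(w)$ is nonsingular and that all the numbers $l_i=b_iG(w)^{-1}b_i^T$ are at most 1. In that case $|w|\ge\sum_iw_il_i=d$.

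### 1.2. Volume estimates

**Lemma 1.** *Let $E$ have $k>r$ linearly independent rows, each within distance $\rho$ of one subspace of dimension at most $r$. Then*
$$
\mathcal V(E)^2\le\mathcal V_r(E)^2\left(\frac{k\rho^2}{k-r}\right)^{k-r},
\qquad
\mathcal V_r(E)^2\le\binom kr V_{\max}(E)^2 .
$$

*Proof.* By the Eckart–Young theorem, $\sum_{i>r}\sigma_i(E)^2\le k\rho^2$, and the AM–GM inequality gives the first bound. The sum of the squared volumes of all $r$-row submatrices is the $r$-th elementary symmetric function of the $\sigma_i(E)^2$ (see [1, Lemma 2]). This gives the second bound. ∎

A cover of a projection of $A$ bounds the maximum volume from above.

**Lemma 2.** *Let $Q$ have $d\ge r$ orthonormal columns, and let all rows of $A-AQQ^T$ have length at most $p$. Let $w$ be a cover of $B=AQ$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G=G(w)$.*

1. *All rows of $AQQ^T$ lie within $\sqrt{\lambda_r}$ of one subspace of dimension $r-1$, and $\delta(A)^2\le\lambda_r+p^2$.*
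2. *If $\lambda_r>0$, then $V_{\max}(A)^2\le(1+p^2/\lambda_r)^r\,\lambda_1\cdots\lambda_r$.*

*Proof.* Let $P$ be the orthogonal projector onto the eigenvectors of $G$ numbered $r,\dots,d$. Then $Pb_i^Tb_iP\preceq PGP\preceq\lambda_rI$, so $\|b_iP\|_2^2\le\lambda_r$. With the Pythagorean theorem, this proves part 1.

Since $b_i^Tb_i\preceq G$, we have $b_i=y_iG^{1/2}$ with $\|y_i\|_2\le1$. So in an orthonormal basis extending $Q$, any $r$ rows of $A$ have the form $FD$, where
$$
D=\operatorname{diag}\bigl(G^{1/2},\sqrt{\lambda_r}\,I\bigr)
$$
and the rows of $F$ have squared length at most $1+p^2/\lambda_r$. Now $\mathcal V(FD)\le\mathcal V(F)\mathcal V_r(D)$ and $\mathcal V_r(D)^2=\lambda_1\cdots\lambda_r$. Hadamard's inequality for $F$ proves part 2. ∎

In the other direction, weights can be turned into rows by the Dvoretzky–Rogers argument.

**Lemma 3** ([17]). *Let $B\in\mathbb R^{M\times r}$, and let $G=G(w)$ be nonsingular. In the inner product $xG^{-1}y^T$, every subspace $L$ of codimension $k$ satisfies*
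$$
\sum_iw_i\operatorname{dist}(b_i,L)^2=k. \tag{1}
$$
*Consequently, `pre-maxvol` applied to $BG^{-1/2}$ selects rows $\mathcal I$ with*
$$
\mathcal V(B_{\mathcal I})^2\ge \frac{r!}{|w|^r}\det G .
$$

*Proof.* The rows $y_i=b_iG^{-1/2}$ satisfy $\sum_iw_iy_i^Ty_i=I$. Hence the sum in (1) is the trace of a projector of rank $k$. When $k$ rows remain to be chosen, the squared pivot is therefore at least $k/|w|$. Multiply these bounds. ∎

## 2. Algorithms

We first show how to shrink a cover (`repair`) and how to find a small one (`cover`). This settles the case $N=r$. For general $N$, a second recursion (`pre-maxvol-rec`) builds a subspace of dimension $O(r)$ in which `cover` can be applied.

### 2.1. How to shrink a cover

Let $B\in\mathbb R^{M\times d}$, $M\ge d$, and let $Y\succeq0$ be of order $d$. A *sweep* visits the rows of $B$ once, in order. At row $i$ it computes $l=b_iYb_i^T$. A rule of constant cost then either skips the row or chooses $\tau\ge0$ with $\tau+l>0$, after which
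$$
Y:=Y-\frac{Yb_i^Tb_iY}{\tau+l}. \tag{2}
$$
The matrix $Y$ stays positive semidefinite and never increases. We use sweeps in three ways.

* If $Y=G(w)^{-1}$ and $\tau>0$, step (2) corresponds to adding $1/\tau$ to $w_i$.
* If $\tau=0$, step (2) is a Gram–Schmidt step for the form $xYy^T$.
* Take $B=I$ and make a step with $\tau=0$ whenever $l>0$. The final matrix is zero. So the set $J$ of steps has $\operatorname{rank}Y$ elements, and the initial matrix satisfies
$$
Y=Y_{:,J}\,Y_{J,J}^{-1}\,Y_{J,:}. \tag{3}
$$

Done directly, a sweep costs $O(Md^2)$. The Appendix reduces this to $O(Md^{\omega-1})$.

> **Algorithm 1:** `repair`
>
> **Input:** $B\in\mathbb R^{M\times d}$ of rank $d$ and its cover $w$.
>
> 1. Set $\kappa:=|w|/d$ and $w:=w/\kappa$.
> 2. For $i=1,\dots,M$, compute $l:=b_iG(w)^{-1}b_i^T$. If $l>1$, add $1-1/l$ to $w_i$.

Line 2 is one sweep, so the complexity is $O(Md^{\omega-1})$. We measure progress by
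$$
\Psi(w)=\frac{\ln\det G(w)-|w|}{d}.
$$

**Lemma 4.** *Let $w$ be a cover with $|w|=\kappa d$, and let $w'$ be the output of `repair`. Then $w'$ is a cover, and:*

1. *if $\kappa\le6$, then $|w'|\le4d$;*
2. *$\Psi(w')\ge\Psi(w)+\kappa-1-\ln\kappa$;*
3. *$\Psi(v)\le\Psi(w)+\kappa-1$ for all weights $v$.*

*Proof.* Adding the weight $1-1/l$ multiplies $\det G$ by $l$ and lowers $b_iG^{-1}b_i^T$ to exactly 1. Later additions can only lower it further. So $w'$ is a cover.

Let $sd$ be the total added weight, so that $|w'|=(1+s)d$. Since $\ln l\ge1-1/l$,
$$
\ln\det G(w')-\ln\det G(w/\kappa)\ge sd. \tag{4}
$$
Thus $\Psi(w')\ge\Psi(w/\kappa)=\Psi(w)+\kappa-1-\ln\kappa$, which is part 2.

Every row satisfies $b_iG(w/\kappa)^{-1}b_i^T\le\kappa$. Hence the trace of $G(w/\kappa)^{-1}G(w')$ is at most $d(1+\kappa s)$. By AM–GM and (4), $e^s\le1+\kappa s$. For $\kappa\le6$ this forces $s<3$, because $e^s>1+6s$ for all $s\ge3$. Part 1 follows.

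Finally, $\ln x\le x-1$ gives
$$
\ln\det G(v)-\ln\det G(w)\le\operatorname{tr}\bigl(G(w)^{-1}G(v)\bigr)-d\le|v|-d,
$$
which is part 3. ∎

### 2.2. How to find a cover

> **Algorithm 2:** `cover`
>
> **Input:** a matrix $B$ with $M$ rows.
>
> 1. If $B$ is empty or zero, return zero weights. Otherwise keep only a maximal independent set of its columns, and let $d$ be their number.
> 2. If $M\le4d$, return $w=(1,\dots,1)$.
> 3. Set $\mathcal H:=\{i:\ b_i(B^TB)^{-1}b_i^T>2d/M\}$.
> 4. Compute $u:=$ `cover`$(B_{\mathcal H})$ and extend it by zeros.
> 5. Set $w_i:=u_i+2d/M$ for all $i$, and return `repair`$(B,w)$.

**Proposition 1.** *For $B\in\mathbb R^{M\times d}$, the algorithm `cover` returns a cover with $|w|\le4\operatorname{rank}B$ in $O((M+d)d^{\omega-1})$ operations. If $\operatorname{rank}B=d$ and $0<\varepsilon\le1$, a cover with $|w|\le(1+\varepsilon)d$ can be found in $O(Md^{\omega-1}/\varepsilon)$ operations.*

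*Proof.* We use induction on $M$. Line 1 does not change the set of covers, and the weights returned in lines 1 and 2 satisfy the claim.

The numbers $b_i(B^TB)^{-1}b_i^T$ sum to $d$, so $|\mathcal H|<M/2$. The rows in $\mathcal H$ are covered by $u$, and $|u|\le4d$. Every other row satisfies $b_i^Tb_i\preceq(2d/M)B^TB$. So the weights formed in line 5 are a cover of total weight at most $6d$. By Lemma 4, `repair` brings this back to at most $4d$.

Line 1 is done by applying (3) to $B^TB$. Apart from the recursion, a call thus costs $O((M+d)d^{\omega-1})$. A recursive call is made only if $M>4d$, so its own work is $O(Md^{\omega-1})$ in terms of the caller's $M$. The number of rows halves each time, which proves the first bound.

For the second bound we repeat `repair` and count the calls in dyadic stages, as in [8]. Suppose that a cover with $\kappa\le1+2\eta$ has been reached, where $\eta\le3/2$. By part 3 of Lemma 4, $\Psi$ can grow by at most $2\eta$ from then on. While $\kappa>1+\eta$, part 2 shows that each call raises $\Psi$ by at least
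$$
\eta-\ln(1+\eta)\ge\frac{\eta^2}{2(1+\eta)}\ge\frac{\eta^2}5 .
$$
So $\kappa\le1+\eta$ is reached within $10/\eta$ calls. Summing over $\eta=3/2,\,3/4,\dots$ down to the first $\eta\le\varepsilon$ gives $O(1/\varepsilon)$ calls. ∎

### 2.3. Square large volume search

**Theorem 1.** *Let $A\in\mathbb R^{M\times r}$ have rank $r$, and let $0<\varepsilon\le1$. In $O(Mr^{\omega-1}/\varepsilon)$ operations one can deterministically find an $r\times r$ submatrix $\hat A$ with*
$$
V_{\max}(A)\le(e+\varepsilon)^{r/2}\,\mathcal V(\hat A).
$$

*Proof.* Put $\eta=\varepsilon/9$, find a cover with $|w|\le(1+\eta)r$, and let $G=G(w)$. Lemma 2 with $Q=I$ and $p=0$ gives $V_{\max}(A)^2\le\det G$. For $\omega=3$ we could now finish by Lemma 3. To allow any $\omega$, we replace pivoting by sweeps.

Start with $B=A$ and $Y=G^{-1}$. If $k>0$ rows remain to be chosen, make a sweep with $\tau=0$ that accepts a row whenever
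$$
l>\theta=\frac{k}{(1+\eta)|w|}.
$$
The threshold stays fixed during the sweep. Here $l$ is the squared distance from the row to the span of the accepted rows, in the inner product of Lemma 3. After the sweep all these squared distances are at most $\theta$. By (1), the remaining codimension is $k'\le k/(1+\eta)$.

The current $Y$ has rank $k'$. If $k'>0$, use (3) to replace $(B,Y)$ by $(BY_{:,J},\,Y_{J,J}^{-1})$, and repeat. This replacement preserves $BYB^T$ and leaves only $k'$ columns. A round costs $O(Mk^{\omega-1})$, so all rounds together cost $O(Mr^{\omega-1}/\eta)$.

A row accepted when $j$ rows remain has squared distance at least $j/((1+\eta)|w|)$, since $j\le k$. Therefore
$$
\mathcal V(\hat A)^2\ge\frac{r!\,\det G}{((1+\eta)^2r)^r}\ge\frac{V_{\max}(A)^2}{(e(1+\eta)^2)^r}.
$$
It remains to note that $e(1+\eta)^2\le e+3e\eta\le e+\varepsilon$. ∎

### 2.4. Large volume search in matrices of arbitrary rank

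For $N\gg r$ it is too expensive to cover $A$ itself. By Lemma 2, it suffices to cover its projection on a subspace of dimension $O(r)$ for which $p^2=O(\lambda_r)$. This is a condition on every row. We obtain it from the following result, which controls only the average row.

**Lemma 5** (Frequent Directions [18], with sketch size $2r$). *For $A\in\mathbb R^{M\times N}$ and $r\le\min(M,N)$, one can deterministically find in $O(MNr)$ operations a subspace $S$ of dimension at most $r$ with*
$$
\sum_i\operatorname{dist}(a_i,S)^2\le2\sum_{j>r}\sigma_j(A)^2 .
$$

That algorithm uses SVDs of $O(r)\times N$ matrices, which a QR decomposition reduces to order $O(r)$.

> **Algorithm 3:** `pre-maxvol-rec`
>
> **Input:** $A\in\mathbb R^{M\times N}$ and $r$.
>
> **Output:** indices of $r$ rows, or of a basis of the row space if $\operatorname{rank}A<r$.
>
> 1. Run `pre-maxvol`. If all residuals vanish after fewer than $r$ steps, return the rows it has taken.
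> 2. Find $S$ by Lemma 5. Let $\mathcal H$ be the set of rows whose squared distance to $S$ exceeds twice the average.
> 3. Compute $\mathcal T:=$ `pre-maxvol-rec`$(A_{\mathcal H},r)$.
> 4. Let $L_0$ be spanned by $S$ and the rows $\mathcal T$. For $j=1,\dots,11r$, obtain $L_j$ by adjoining to $L_{j-1}$ the row of $A$ farthest from it.
> 5. Let the columns of $Q$ be an orthonormal basis of $L_{11r}$. Compute $w:=$ `cover`$(AQ)$.
> 6. Find the $r$ largest eigenvalues $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ of $G(w)$ and their orthonormal eigenvectors $U$.
> 7. Return the rows selected by `pre-maxvol` in $AQU\Lambda^{-1/2}$.

**Theorem 2.** *Let $A\in\mathbb R^{M\times N}$ have rank at least $r$. With an SVD of order $O(r)$ counted as $O(r^3)$, the algorithm `pre-maxvol-rec` takes $O(MNr)$ operations. It returns $r$ rows $\hat A$ with*
$$
V_{\max}(A)\le51^r\,\mathcal V(\hat A).
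$$

*Proof.* We use induction on $M$, noting that $|\mathcal H|<M/2$. Put
$$
\delta=\delta(A)>0,\qquad p_j=\max_i\operatorname{dist}(a_i,L_{j-1}),\qquad p=p_{11r+1}.
$$
The numbers $p_j$ do not increase. We have $\dim L_{11r}\le13r$. Also $\dim L_{11r}\ge r$, because the dimension grows at each step until all rows of $A$ are contained in the subspace.

*Step 1: $p_{9r}\le2\delta$.* Since $\sum_{j>r}\sigma_j(A)^2\le M\delta^2$, the average squared distance to $S$ is at most $2\delta^2$. So every row outside $\mathcal H$ lies within $2\delta$ of $S$, and hence of every $L_j$.

Suppose that $p_{9r}>2\delta$. Then the first $9r$ rows taken in line 4 all belong to $\mathcal H$. They are linearly independent, so $\operatorname{rank}A_{\mathcal H}\ge r$. By induction, $\mathcal T$ consists of $r$ rows and
$$
0<V_{\max}(A_{\mathcal H})\le51^r\mathcal V(A_{\mathcal T}).
$$

Let $E$ consist of the rows $\mathcal T$ followed by these $9r$ rows. The $j$-th added row has distance at least $p_j$ from the span of the preceding rows of $E$, because that span lies in $L_{j-1}$. All rows of $E$ belong to $\mathcal H$. Lemma 1 with $\rho=\delta$ now gives
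$$
\mathcal V(A_{\mathcal T})^2\,p_{9r}^{18r}\le\mathcal V(E)^2
\le\binom{10r}{r}51^{2r}\,\mathcal V(A_{\mathcal T})^2\left(\frac{10\delta^2}{9}\right)^{9r}.
$$
Using $\binom{10r}r\le(10e)^r$ and $(10/9)^9\le e$, we get
$$
\left(p_{9r}^2/\delta^2\right)^9\le10e^2\cdot51^2<200000<4^9 .
$$
This contradicts $p_{9r}>2\delta$.

*Step 2: $\lambda_r>0$ and $p^2\le17\lambda_r$.* By part 1 of Lemma 2,
$$
\delta^2\le\lambda_r+p^2. \tag{5}
$$
If $p=0$, the claim follows. Let $p>0$, and let $E'$ consist of the last $2r$ rows taken in line 4, projected on the orthogonal complement of $L_{9r}$. Then
$$
\mathcal V(E')=p_{9r+1}\cdots p_{11r}\ge p^{2r}.
$$
By Step 1, the rows of $E'$ have length at most $2\delta$. Therefore
$$
\mathcal V_r(E')^2\le\left(\|E'\|_F^2/r\right)^r\le(8\delta^2)^r .
$$

Before the projection these rows lie in $L_{11r}$, so they are also rows of $AQQ^T$. By Lemma 2 they lie within $\sqrt{\lambda_r}$ of one subspace of dimension less than $r$, and an orthogonal projection preserves this property. Lemma 1 with $\rho=\sqrt{\lambda_r}$ gives $p^{4r}\le(8\delta^2)^r(2\lambda_r)^r$. Together with (5),
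$$
p^4\le16\delta^2\lambda_r\le16\lambda_r(\lambda_r+p^2).
$$
Hence $\lambda_r>0$, and $x=p^2/\lambda_r$ satisfies $x^2\le16(1+x)$. This forces $x<17$.

*Step 3: the volume.* By Step 2 and part 2 of Lemma 2,
$$
V_{\max}(A)^2\le18^r\det\Lambda .
$$
By Proposition 1, $|w|\le4\cdot13r=52r$. The rows of $AQU$, taken with the weights $w$, have Gram matrix $\Lambda$. Multiplication by $QU$ does not increase the volume of $r$ rows. So Lemma 3 gives
$$
\mathcal V(\hat A)^2\ge\mathcal V(\hat AQU)^2\ge\frac{r!\,\det\Lambda}{(52r)^r}\ge\frac{V_{\max}(A)^2}{(18\cdot52\,e)^r}.
$$
Since $18\cdot52\,e<2545<51^2$, the induction is complete.

*Step 4: the cost.* Line 1 costs $O(MNr)$, and the later lines are reached only if $r\le\min(M,N)$. Line 2 costs $O(MNr)$. Line 4 consists of $O(r)$ Gram–Schmidt steps on all rows, each costing $O(MN)$, and it also yields $AQ$. Lines 5–7 then cost $O(Mr^2+r^3)=O(MNr)$. The number of rows at least halves in each recursive call, so the total is $O(MNr)$. ∎

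### 2.5. Application to locally maximum volume search

**Theorem 3.** *Let $c>1$.*

1. *If $A\in\mathbb R^{M\times N}$ has rank at least $r$, a $c$-dominant $r\times N$ submatrix with volume at least $51^{-r}V_{\max}(A)$ can be found in $O(MNr(1+1/\ln c))$ operations, counted as in Theorem 2.*
2. *If $A\in\mathbb R^{M\times r}$ has rank $r$ and $r\le n\le M$, a $c$-dominant $n\times r$ submatrix can be found in $O(Mnr(1+1/\ln c))$ operations. Its volume is within $12^{r/2}$ of the maximum over $n\times r$ submatrices.*

*Proof.* For part 1, start from `pre-maxvol-rec` and make swaps as long as one of them raises the volume more than $c$ times. By Theorem 2, there are at most $r\ln51/\ln c$ swaps. With the update formulas of [3] applied to $A^T$, the initialization costs $O(MNr)$ and each swap is found and made in $O(MN)$ operations.

For part 2, start from the submatrix of Theorem 1 with $\varepsilon=3-e$. Extend it greedily to $n$ rows by `maxvol2` [19], whose Householder-based version [1] costs $O(Mnr)$. Let $R_k$ be the squared ratio of the maximum $k\times r$ volume to the volume of the current $k\times r$ submatrix $\hat A_k$. We show that $R_k\le12^r$, following the argument of [5, Proposition 4].

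For $k\le2r$, the Cauchy–Binet formula gives $R_k\le\binom krR_r\le4^r3^r$. For $k\ge2r$, let $l$ be the largest value of $\|a_i\hat A_k^+\|_2^2$ over the unselected rows. The next step multiplies the squared volume by $1+l$. By Cauchy–Binet, the squared maximum grows at most $(k+1)/(k-r+1)$ times. So $R_{k+1}\le R_k$ if $l\ge r/(k-r+1)$.

Now let $l<r/(k-r+1)$. Append to $\hat A_k$ all missing rows of the best $(k+1)\times r$ submatrix. By AM–GM this multiplies the squared volume by at most $(1+(k+1)l/r)^r\le3^r$. So in this case $R_{k+1}\le3^r$.

Thus `Dominant-C` with volume threshold $c$ makes at most $r\ln12/(2\ln c)$ swaps. Each costs $O(Mn)$, after an initialization of cost $O(Mnr)$ [1]. ∎

By [3, Theorem 3.2], a $c$-dominant $r\times N$ submatrix of nonzero volume gives a strong rank-revealing QR decomposition of $A^T$. This yields the following statement.

**Corollary 1.** *Fix $c>1$, let $\operatorname{rank}A\ge r$, and put $q=\sqrt{1+c^2r(M-r)}$. In $O(MNr)$ operations, counted as in Theorem 2, one can find $r$ rows $\hat A$ such that all entries of $A\hat A^+$ are at most $c$ in absolute value and*
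$$
\sigma_i(\hat A)\ge\sigma_i(A)/q,\qquad
\sigma_j(A-A\hat A^+\hat A)\le q\,\sigma_{r+j}(A)
$$
*for $1\le i\le r$ and $1\le j\le\min(M,N)-r$.*

Table 1 compares these results with the earlier ones.

**Table 1.** Deterministic worst-case bounds for fixed $c>1$.

| Problem | Earlier bound | This paper |
|---|---|---|
| Volume ratio for $r$ rows of an $M\times N$ matrix at cost $O(MNr)$ | $r^{\Theta(r)}$ for pivoted QR [1, 4] | $51^r$ |
| Cost of strong rank-revealing QR | $O(MNr\log r)$ [1, 3] | $O(MNr)$ |
| Cost of ratio $C^r$ for $r\times r$ in $M\times r$ | $O(Mr^2\log\log r)$ [5] | $O(Mr^{\omega-1})$ |
| Cost of $c$-dominant $n\times r$ in $M\times r$ | $O(Mnr+Mr^2\log\log r)$ [5] | $O(Mnr)$ |

## 3. Conclusion

For a fixed threshold $c>1$, the logarithmic factors in locally maximum volume row selection can be removed by changing only the start. The swap algorithms stay as they are. In the cost model of Section 1.1, a strong rank-revealing QR decomposition then has the same order of cost as $r$ steps of pivoted QR.

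These are asymptotic results in exact arithmetic. The constant 51 is not optimized, and we have neither analysed rounding errors nor run experiments. The number of alternations between rows and columns in a two-sided search is not addressed. We also do not know whether the ratio $(e+\varepsilon)^{r/2}$ can be reached in $O(MNr)$ operations for general $N$.

## Appendix. Block version of a sweep

We show that a sweep over $B\in\mathbb R^{M\times d}$, $M\ge d$, takes $O(Md^{\omega-1})$ operations. The method is delayed block elimination, as in [20, 21].

Suppose that steps (2) are made at the rows of a set $J$, and let $\Theta$ be the diagonal matrix of the chosen values $\tau$. These steps are exactly Gaussian elimination of the leading block in
$$
\begin{bmatrix}B_JYB_J^T+\Theta&B_JY\\ YB_J^T&Y\end{bmatrix}.
$$
The pivots are the numbers $\tau+l>0$. So the leading block is positive definite, and the combined effect of the steps is
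$$
Y:=Y-YB_J^T\bigl(B_JYB_J^T+\Theta\bigr)^{-1}B_JY. \tag{6}
$$

Split the rows into $\lceil M/d\rceil$ consecutive blocks of at most $d$ rows. For the current block $B_0$, form $K=B_0YB_0^T$. The values $l$ are diagonal entries of the current $K$. By (6), steps at a set $J$ inside the block replace $K$ by
$$
K-K_{:,J}(K_{J,J}+\Theta)^{-1}K_{J,:}. \tag{7}
$$

All decisions for the block can therefore be made from $K$ alone. Make them recursively for the leading half of $K$, update the trailing half by (7), and make them recursively for that half. A positive definite matrix of order $k$ is inverted in $O(k^\omega)$ operations [20]. So the cost for order $k$ satisfies
$$
t(k)\le t(\lfloor k/2\rfloor)+t(\lceil k/2\rceil)+O(k^\omega),
$$
and $t(d)=O(d^\omega)$. Forming $K$ and applying (6) once at the end of the block also cost $O(d^\omega)$. Summing over the blocks gives $O(Md^{\omega-1})$. ∎
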